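# QUADRATIC ORDER CONDITIONS FOR TOTALLY SINGULAR EXTREMALS WHOSE CONTROL MOVES BETWEEN FACES OF THE CONTROL SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control problems that are linear in the control, with terminal equality and inequality constraints and a solid convex compact control set. The examined extremal is totally singular and its control is continuous. For polytopes, strictly convex sets, and sets given by finitely many convex analytic inequalities, we obtain adjoint pairs of necessary and sufficient conditions for a Pontryagin minimum and for a strong minimum. The contact of the control with the boundary is arbitrary, and the equality constraints may be degenerate. Other convex sets are covered under a semicontinuity assumption on faces. For the strong minimum the primitive of the control is counted as a state variable, which is no restriction if the control fields are linearly independent.

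The sufficient conditions are equivalent to quadratic growth. They contain an additional control, the area swept by rapid oscillations. An example shows that without it the known sufficient condition for a Pontryagin minimum becomes false after a single change of face.

*Key words:* singular extremal, boundary control, Pontryagin minimum, strong minimum, quadratic growth, Legendre conditions, Lyusternik condition.

## 1 Statement of the problem and preliminaries

We deal with the system
$$\dot x=f_0(x,t)+F(x,t)u,\qquad u(t)\in U,\qquad t\in[0,T],\tag{1}$$
where $x\in R^n$, $u\in R^k$, and $F$ has columns $f_1,\dots,f_k$. Following Dmitruk [1], we call Problem A the problem
$$\varphi_0(p)\to\min,\qquad \varphi_i(p)\le0\ \ (i=1,\dots,\nu),\qquad K(p)=0,\qquad p=(x(0),x(T)).\tag{2}$$
All the data are $C^2$ on open domains. Except in Corollary 5.1, $U$ is a convex compact set with nonempty interior.

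A *trajectory* is a pair $w=(x,u)$ with measurable $u$ that satisfies (1). We fix a trajectory $\hat w$ satisfying the constraints in (2). Dropping the inactive ones and shifting the cost, we assume that $\varphi_i(\hat p)=0$ for $i=0,\dots,\nu$. Put
$$G=(\varphi_0,\dots,\varphi_\nu,K)\in R^d,\qquad P=R_+^{\nu+1}\times\{0\}\subset R^d,$$
and for any trajectory
$$\delta x=x-\hat x,\qquad v=u-\hat u,\qquad y(t)=\int_0^tv\,ds .$$
Integrals in $t$ without limits are over $[0,T]$, and $c$ denotes various constants.

**Definition 1.1.** The *Π-neighborhood* of radius $\varepsilon$ consists of the trajectories with $\|\delta x\|_C+\|v\|_1<\varepsilon$. The *strong neighborhood* consists of those with $\|\delta x\|_C+\|y\|_C<\varepsilon$. A minimum over some such neighborhood is called a *Π-minimum*, respectively a *strong minimum*.

**Remark 1.1.** For bounded $U$ the first notion is the Pontryagin minimum of [1]. Suppose that $\operatorname{rank}F(\hat x(t),t)\equiv k$. Expressing $v$ from $\delta\dot x=F(\hat x,t)v+O(|\delta x|)$ and integrating by parts, we get $\|y\|_C\le c\|\delta x\|_C$. In this case the second notion is the classical strong minimum.

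## 2 Maximum Principle, singular controls, and contact with the boundary

Put $A(t)=(f_0+F\hat u(t))_x(\hat x(t),t)$ and $B(t)=F(\hat x(t),t)$. For any $\lambda=(\alpha,\beta)\in R^d$, $\alpha\in R^{\nu+1}$, let
$$l=(\lambda,G),\qquad \dot\psi=-\psi A,\qquad\psi(T)=-l_{x_T}(\hat p),\qquad H=\psi(f_0+Fu).$$
The set $\Lambda$ of multipliers of the Maximum Principle consists of all $\lambda$ such that $\alpha\ge0$, $\sum|\lambda_j|=1$, $\psi(0)=l_{x_0}(\hat p)$, and $\psi(t)B(t)(u-\hat u(t))\le0$ for all $u\in U$ and almost all $t$. We keep the first two assumptions of [1].

**Assumption 1.** The extremal is totally singular: $\Lambda\ne\emptyset$, and $\psi B\equiv0$ for every $\lambda\in\Lambda$.

**Assumption 2.** The control $\hat u$ is continuous.

For controls in the interior of $U$, pointwise necessary conditions go back to Goh [2]. Adjoint pairs, that is, necessary and sufficient conditions differing only in the strength of an inequality, are due to Dmitruk [3, 5] and Milyutin [4].

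The result closest to ours is Theorem 7.1 of [1], an adjoint pair for the Π-minimum. There $U$ is polyhedral near the control, and $\hat u(t)$ stays in the relative interior of *one fixed face*. If this face is proper, the necessary condition also requires the Lyusternik condition, i.e. surjectivity of the linearized equality constraints. Theorem 8.1 of [1] gives a sufficient condition for a strong minimum when $\hat u$ is a constant boundary point of a smooth strictly convex set.

Among later works, Aronna, Bonnans, Dmitruk and Lotito [6] allow finitely many boundary arcs. They assume strict complementarity, which excludes singular boundary arcs, and prove sufficiency for a scalar control. Frankowska and Tonon [7] obtain pointwise necessary conditions for boundary controls. Chittaro and Stefani [8] give sufficient conditions for strong time-optimality of an interior control whose costate annihilates the Lie algebra of $f_1,\dots,f_k$. For abnormal sub-Riemannian geodesics see [9] and, for short arcs, [10]. We know of no published adjoint pair for a singular vector control that changes its face.

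Let $U_0(t)$ be the face of $U$ that contains $\hat u(t)$ in its relative interior. Put
$$W(t)=U_0(t)-\hat u(t),\qquad S(t)=\operatorname{Lin}W(t),\qquad N(t)=\operatorname{cl}\operatorname{con}(U-\hat u(t)).$$
In place of the fixed polyhedral face we use the following.

**Assumption 3.** For every $t_*$ and $\kappa\in(0,1)$ we have $\hat u(t)+\kappa W(t_*)\subset U$ for all $t$ near $t_*$.

Since $0\in\operatorname{reint}W(t_*)$, this implies
$$\kappa W(t_*)\subset W(t),\qquad S(t_*)\subset S(t)\qquad\text{for $t$ near }t_*.\tag{3}$$

For a wide class of sets, Assumption 3 places no restriction on the control.

**Proposition 2.1.** *Let $\hat u$ be continuous. Assumption 3 holds in each of the following cases:*

*a) $U$ is a finite intersection of closed strictly convex sets and of sets $\{h\le0\}$ with $h$ convex and real-analytic on $R^k$. This includes polyhedra and products of balls.*

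*b) $U$ is arbitrary, and either $U_0(t)$ is constant or every $\hat u(t)$ is an extreme point.*

**Proof.** Let $U_*$ be the minimal face of a point $u_*$. We need $u+\kappa(U_*-u_*)\subset U$ for the relevant points $u\in U$ near $u_*$. This is trivial if $U_*=\{u_*\}$. If $u\in U_*$, the set on the left equals $\kappa U_*+(1-\kappa)u'$, where $u'=u_*+(u-u_*)/(1-\kappa)\in U_*$. This settles (b), all interior points, and strictly convex sets.

Let $U=\{h\le0\}$ and $h(u_*)=0$. By convexity $h=0$ on $U_*$, and by analyticity on its affine hull. A finite convex function that is constant on an affine subspace is constant on each translate of it, which gives the inclusion. Finally, the minimal face of an intersection lies in the minimal face of each member, so the property passes to finite intersections. ∎

## 3 The quadratic order and the expansion of the Lagrange function

We use the order of [1] and a violation function:
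$$\gamma(w)=|\delta x(0)|^2+|y(T)|^2+\int|y|^2dt,\qquad \operatorname{viol}(w)=\max_{i,j}\{0,\ \varphi_i(p),\ |K_j(p)|\}.$$
Let $\xi=\delta x-By$ be the Goh variable. Put $B_1=AB-\dot B$ and $R(x,v)=\sum v_i(f_i)_x(\hat x(t),t)\,x$. Define $C^1$ matrices $C,M,V$ by
$$(Cx,v)=\psi R(x,v),\qquad CB=M-V,\qquad M^\top=M,\quad V^\top=-V .$$
Writing $x=\xi+By$ and $\bar p=(\xi_0,\xi_T+B(T)y_T)$, put
$$\begin{aligned}
g(\xi_0,\xi_T,y_T)&=\tfrac12l''(\bar p,\bar p)-(C(T)\xi_T,y_T)-\tfrac12(M(T)y_T,y_T),\\
q(\xi,y)&=-\tfrac12H_{xx}(x,x)+\big((\dot C+CA)\xi+(CB_1+\tfrac12\dot M)y,\ y\big),\\
\rho(\xi,y,v)&=-\tfrac12H_{xxu}(x,x,v)+(CR(x,v),y).
\end{aligned}$$
Derivatives are taken along $\hat w$. These forms are linear in $\lambda$, and their coefficients are continuous in $t$. The forms $Q(y,y)=q(0,y)$ and $\mathcal E(y,y,v)=\rho(0,y,v)$ are those of [1, Sec. 4].

**Lemma 3.1.** *For trajectories with $\|\delta x\|_C+\|y\|_C\to0$,*
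$$\dot\xi=A\xi+B_1y+R(\xi+By,v)+O(|\delta x|^2),\qquad \|\xi\|_C+\|\dot\xi\|_2\le c\sqrt\gamma,\tag{4}$$
$$G(p)=G'(\hat p)\big(\xi(0),\ \xi(T)+B(T)y(T)\big)+O(\gamma).\tag{5}$$
*If $\psi(0)=l_{x_0}$ and $\psi B\equiv0$, then, uniformly for bounded $\lambda$,*
$$(\lambda,G(p))=g(\xi(0),\xi(T),y(T))+\int\big(q(\xi,y)+(Vy,v)+\rho(\xi,y,v)\big)dt+o(\gamma).\tag{6}$$

**Proof.** The equation in (4) is Taylor's formula. Since $v$ is bounded, $|\dot\xi|\le c(|\xi|+|y|)$. Gronwall's inequality gives the estimate in (4), and (5) follows.

Under the conditions on $\psi$, the linear part of $l$ equals $-\int\psi(\delta\dot x-A\delta x)dt$. Hence
$$(\lambda,G(p))=\tfrac12l''(p-\hat p,p-\hat p)-\int\Big(\tfrac12H_{xx}(\delta x,\delta x)+(C\delta x,v)+\tfrac12H_{xxu}(\delta x,\delta x,v)\Big)dt+o(\gamma).$$
Write $(C\delta x,v)=(C\xi,\dot y)+(My,\dot y)-(Vy,v)$, integrate the first two terms by parts, and substitute (4). The remainder in (4) contributes $O(\|y\|_C\,\gamma)$. ∎

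## 4 Cycles, areas, and the extended critical cone

**Definition 4.1.** A *cycle at $t$* is a periodic Lipschitz function $z:R\to S(t)$ such that $\dot z\in\kappa W(t)$ a.e. for some $\kappa\in(0,1)$. Its *cost* is
$$L[\lambda,t](z)=\langle Q(z,z)+\mathcal E(z,z,\dot z)\rangle .$$
Here $\langle\cdot\rangle$ is the mean over a period, and the coefficients are frozen at $t$.

For $a\ge0$ let $E_a$ be the compact set of all $\lambda\in\Lambda$ such that, for every $t$,
$$V[\lambda](t)S(t)=\{0\},\qquad L[\lambda,t](z)\ge a\langle|z|^2\rangle\quad\text{for all cycles $z$ at }t.\tag{7}$$
These are Dmitruk's Legendre conditions, imposed on the current face. For a fixed face of a polyhedron, $E_a$ is the set $E_a(\Lambda)$ of [1]. The cycles there pass through the origin, but this makes no difference, since a cycle can be traversed many times and then joined to the origin.

A *mixture* at $t$ is a finite family of cycles with probability weights such that $\langle z\rangle=0$. For mixtures, $\langle\cdot\rangle$ and $L$ include averaging with the weights. The *area* of a mixture is the matrix $\sigma=\langle z\otimes\dot z\rangle$. It is skew-symmetric and belongs to $\wedge^2S(t)$. The *price* of an area is
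$$\pi[\lambda](t,\sigma)=\inf\{L[\lambda,t]:\ \text{mixtures at $t$ with area }\sigma\}.\tag{8}$$
This construction is analogous to Mather's minimal average action [12].

Let $\Sigma$ be the linear space of step functions $\sigma(t)$ whose value on each interval of some finite partition lies in $\wedge^2S(t)$ for all $t$ in the closure of that interval. A *field* $\mu$ assigns to each interval of a finite partition one mixture, which must be a mixture at all points of the closure. The area of a field belongs to $\Sigma$. Put
$$\mathcal L[\lambda](\mu)=\int L[\lambda,t]\,dt,\qquad \operatorname{len}\mu=\int\langle|\dot z|\rangle dt .$$
Convex combinations of fields are formed by combining the weights on a common partition. The area, $\mathcal L$ and $\operatorname{len}$ are affine in $\mu$.

**Lemma 4.1.** *a) Every $\sigma\in\Sigma$ is the area of a field that reduces to the zero cycle wherever $\sigma=0$.*

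*b) Let $\lambda\in E_0$. Then $\pi$ is finite, nonnegative and convex in $\sigma$, and $\pi(t,r\sigma)=r^2\pi(t,\sigma)$ for real $r$. For $\sigma\in\Sigma$, the integral $\int\pi(t,\sigma)dt$ is the infimum of $\mathcal L$ over the fields in (a).*

**Proof.** By (3), a cycle at $t_*$ is a cycle at all nearby $t$. We use two transformations of cycles:

- The dilation $z\mapsto rz(\cdot/r)$, $r>0$, keeps the velocities. It multiplies the mean and the area by $r$, and the cost by $r^2$.
- The reflection $z\mapsto-z(-\,\cdot)$ keeps the velocities and the cost. It changes the signs of the mean and the area.

Dilating and mixing slowly traversed circles in the coordinate planes of $S(t)$, we obtain every area in $\wedge^2S(t)$. Compactness in $t$ then gives (a). The pointwise assertions of (b) follow from (7), mixing, and the two transformations.

On a closed interval of the partition, $\pi(\cdot,\sigma)$ is upper semicontinuous, by the first sentence of the proof. Its integral is therefore the infimum of the integrals of continuous functions $h>\pi$. For each such $h$, compactness gives a field with area $\sigma$ and cost below $h$ on that interval. ∎

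An *extended variation* is a triple $\bar w=(\bar x_0,\bar u,\sigma)\in\mathcal W=R^n\times L_\infty^k\times\Sigma$. It determines $\bar y(t)=\int_0^t\bar u\,ds$ and the solution of
$$\dot{\bar\xi}=A\bar\xi+B_1\bar y+B_2\sigma,\qquad\bar\xi(0)=\bar x_0 .\tag{9}$$
Here $B_2$ is the linear map with $B_2(z\otimes v)=R(Bz,v)$. For skew-symmetric $\sigma$, the term $B_2\sigma$ is a combination of the Lie brackets of $f_1,\dots,f_k$. That rapid oscillations produce such terms is classical; see e.g. [11].

Let $\Theta(\xi,y,\cdot)$ be the linear function with $\Theta(\xi,y,z\otimes v)=\rho_y(\xi,y,v)z$. For a mixture with area $\sigma$ and cost $L$, the equalities $\langle z\rangle=\langle\dot z\rangle=0$ give
$$\begin{gathered}\langle R(\xi+B(y+z),\dot z)\rangle=B_2\sigma,\\ \langle q(\xi,y+z)+\rho(\xi,y+z,\dot z)\rangle=q(\xi,y)+\Theta(\xi,y,\sigma)+L.\end{gathered}\tag{10}$$
Accordingly we define
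$$\begin{aligned}
\Gamma\bar w&=G'(\hat p)\big(\bar x_0,\ \bar\xi(T)+B(T)\bar y(T)\big),\\
\Omega[\lambda](\bar w)&=g(\bar x_0,\bar\xi(T),\bar y(T))+\int\big(q(\bar\xi,\bar y)+(V\bar y,\bar u)+\Theta(\bar\xi,\bar y,\sigma)\big)dt,\\
\Omega^*[\lambda](\bar w)&=\Omega[\lambda](\bar w)+\int\pi[\lambda](t,\sigma)\,dt\qquad(\lambda\in E_0),\\
\gamma(\bar w)&=|\bar x_0|^2+|\bar y(T)|^2+\int|\bar y|^2dt,\qquad \gamma^*(\bar w)=\gamma(\bar w)+\int|\sigma|^2dt ,
\end{aligned}$$
where $|\sigma|$ is the Euclidean norm. For $\sigma=0$, both $\Omega$ and $\Omega^*$ coincide with the second variation used in [1].

The *extended critical cone* and its parts with small support of the area are
$$\mathcal K=\{\bar w\in\mathcal W:\ \Gamma\bar w\in-P,\ \ \bar u(t)\in N(t)\text{ a.e.}\},\qquad \mathcal K_\delta=\{\bar w\in\mathcal K:\ \operatorname{mes}\{\sigma\ne0\}<\delta\}.$$
Thus $\mathcal K_\infty=\mathcal K$, and the usual critical cone is $\{\bar w\in\mathcal K:\sigma=0\}$.

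Two facts follow by integration by parts. First,
$$(\lambda,\Gamma\bar w)=(l_{x_0}-\psi(0))\bar x_0-\int\psi(B\bar u+B_2\sigma)dt.\tag{11}$$
Second, with $\|\bar w\|=|\bar x_0|+\|\bar u\|_2+\|\sigma\|_2$, the symmetric bilinear form of $\Omega$ satisfies
$$|\Omega[\lambda](\bar w,\bar w')|\le c\,|\lambda|\sqrt{\gamma^*(\bar w)}\ \|\bar w'\|.\tag{12}$$

## 5 Conditions for a Π-minimum and for a strong minimum

Write $\Omega^*[E_a]=\sup_{\lambda\in E_a}\Omega^*[\lambda]$.

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

*i) If $\hat w$ is a Π-minimum point, then $E_0\neq\emptyset$, and for some $\delta>0$*
$$\Omega^*[E_0](\bar w)\ge0\qquad\forall\,\bar w\in\mathcal K_\delta.\tag{13}$$

*ii) Suppose that for some $a,\delta>0$ we have $E_a\ne\emptyset$ and*
$$\Omega^*[E_a](\bar w)\ge a\gamma^*(\bar w)\qquad\forall\,\bar w\in\mathcal K_\delta.\tag{14}$$
*Then for some $a'>0$, in some Π-neighborhood,*
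$$\operatorname{viol}(w)\ge a'\gamma(w).\tag{15}$$
*In particular, $\hat w$ is a strict Π-minimum point.*

*iii) Conversely, if (15) holds in a Π-neighborhood, then the hypothesis of (ii) holds.*

**Theorem 5.2.** *Under Assumptions 1–3, all three assertions remain true for the strong minimum and strong neighborhoods of Definition 1.1, with $\mathcal K_\delta$ replaced by $\mathcal K$.*

The proofs are in Sections 7 and 8. Neither theorem requires the Lyusternik condition or uniqueness of the multiplier. In particular, the necessary condition of [1, Theorem 7.1] holds without the Lyusternik condition and without the fixed face:

**Corollary 5.1.** *Let $U$ be a closed convex solid set, possibly unbounded, and let Assumptions 1–3 hold (the third is automatic for a polyhedron). Let $\hat w$ be a Pontryagin minimum point, i.e. a Π-minimum point for $U_j=U\cap\{|u|\le j\}$ for all large $j$. Then $E_0\ne\emptyset$ and $\max_{\lambda\in E_0}\Omega[\lambda]\ge0$ on the usual critical cone.*

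**Proof.** For large $j$ the sets $U_j$ satisfy the assumptions, with the same $\Lambda$, $N(t)$ and $S(t)$. Fix a critical $\bar w$ with $\sigma=0$. By Theorem 5.1, the decreasing compact sets $\{\lambda\in E_0(U_j):\Omega[\lambda](\bar w)\ge0\}$ are nonempty. A common point belongs to $E_0(U)$, because every cycle for $U$ is a cycle for some $U_j$. ∎

**Corollary 5.2.** *Let Assumptions 1 and 2 hold, and let every $\hat u(t)$ be an extreme point of $U$. Then (15) holds in a strong neighborhood for some $a'>0$ if and only if $\max_{\lambda\in\Lambda}\Omega[\lambda]\ge a\gamma$ on the usual critical cone for some $a>0$.*

Indeed, here $S(t)=\{0\}$, $\Sigma=\{0\}$ and $E_a=\Lambda$. This contains Theorem 8.1 of [1] and adds a converse. It requires neither a smooth boundary nor a constant control.

**Remark 5.1.** For a fixed face of a polytope it is enough to check (14) with $\sigma=0$, up to a change of constants. This follows from Theorem 7.2 of [1] and assertion (iii). Example 6.1 shows that it is no longer enough when the face changes.

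**Remark 5.2.** If $\dim U_0(t)=2$, then $\pi[\lambda](t,\cdot)$ is a quadratic form in one variable, by Lemma 4.1. We have no closed formula for $\pi$ in general. Note also that Assumption 3 excludes some situations, for instance a control moving across the generators of a circular cone.

## 6 Two examples

Integral costs are reduced to the form (2) by an additional state with zero initial value. In both examples $\hat x=0$, and $\Lambda$ is a single point, which we normalize by $\alpha_0=1$. Assumptions 1–3 hold, and $C=0$, $V=0$.

**Example 6.1 (one change of face).** Let $D$ be a regular hexagon inscribed in the unit circle, $U=D\times[0,1]^2$, $T=2$, and
$$\hat u(t)=\big(0,\ 0,\ \tfrac12(t-1)_+^3,\ \tfrac12(1-t)_+^3\big).$$
Consider $\dot x=u-\hat u(t)$, $x(0)=0$, with the cost
$$|x(T)|^2+\int\big(|x|^2+b(x_3-x_4)(x_1u_2-x_2u_1)\big)dt,\qquad b=9/5 .$$
Every cycle has $z_3=0$ or $z_4=0$, so $L\ge(1-b/2)\langle|z|^2\rangle$. Thus (7) holds with $a=1/10$ at all times. Moreover, $\Omega=\gamma$ on the usual critical cone. The sufficient condition of [1, Theorem 7.1], read with the current face, is therefore satisfied.

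Nevertheless there is no Π-minimum. Let $h\ge0$ be a tent function with peak at $t=1$ and arbitrarily short support, and let $\bar y=(0,0,h,-h)$. Then $\bar u_3\ge0$ for $t<1$ and $\bar u_4\ge0$ for $t>1$, so $\bar u\in N(t)$.

Take $\sigma_{12}=-\sigma_{21}=s/2$, the other entries being zero. Since $D$ contains the disc of radius $\sqrt3/2$, circular cycles give $\pi\le\frac43s^2$. Hence
$$\Omega^*\le\int\big(2h^2+2bhs+\tfrac43s^2\big)dt .$$
For $s=-\frac34bh$ the right side equals $(2-\frac34b^2)\int h^2dt<0$. It stays negative for a nearby step function $s$ supported in $\operatorname{supp}h$. So (13) fails for every $\delta$.

**Example 6.2 (an arbitrary contact set).** Let $U$ be the unit ball in $R^3$ and $\hat u=(0,0,h(t))$, where $h\in C^2$ and $0\le h\le1$. The contact set $\{h=1\}$ may be any closed set. Consider
$$\dot x=u-\hat u(t),\qquad \dot\chi=x_1u_2-x_2u_1,\qquad x(0)=0,\quad\chi(0)=0,$$
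with the cost $|x(T)|^2+\int(|x|^2-\chi^2)dt$. Condition (7) holds with $a=1$, and on $\mathcal K$
$$\Omega^*=\gamma(\bar w)+\int(\pi-\bar\chi^2)dt,\qquad\dot{\bar\chi}=2\sigma_{12},\quad\bar\chi(0)=0.$$
Every mixture satisfies $\langle\dot z_1^2+\dot z_2^2\rangle\le1-\langle(h+\dot z_3)^2\rangle\le1-h^2$. By the Cauchy inequality,
$$4\sigma_{12}^2\le(1-h^2)\pi,\qquad|\sigma|^2\le4\pi .$$
Horizontal circles show that the first relation is an equality when $\sigma_{13}=\sigma_{23}=0$. On $\mathcal K_\delta$ we have $\bar\chi^2\le\delta\int\pi\,dt$. Taking $\delta<1/T$, we get a strict Π-minimum for every $T$.

The strong minimum is governed by the Jacobi system
$$\dot\eta=(1-h^2)\zeta,\qquad\dot\zeta=-\eta,\qquad\eta(0)=0,\quad\zeta(0)=1 .$$
Suppose that $\zeta>0$ on $[0,T]$. For small $\varepsilon>0$, the solution with $\dot\zeta=-(1+\varepsilon)\eta$ and $\eta(0)=\varepsilon$ has $\eta,\zeta>0$. For it, $\frac d{dt}(\bar\chi^2\zeta/\eta)\le\pi-(1+\varepsilon)\bar\chi^2$. Thus $(1+\varepsilon)\int\bar\chi^2dt\le\int\pi\,dt$, and Theorem 5.2 gives a strict strong minimum.

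Suppose instead that $\zeta(t_1)=0$ with $t_1<T$. Take $2\sigma_{12}=\dot\eta$ before $t_1$ and zero afterwards. Then $\int(\pi-\bar\chi^2)dt=-(T-t_1)\eta(t_1)^2<0$. Approximating by step functions supported in $\{h<1\}$, we see that there is no strong minimum.

## 7 Proof of the necessary conditions

Rescaling the control changes only the constants $a,a'$. So from now on $\operatorname{diam}U\le1$.

Let $\mathcal R$ be the convex cone of all $\bar u\in L_\infty^k$ such that $\hat u+\varepsilon\bar u\in U$ a.e. for some $\varepsilon>0$. It has interior points, for example $u^0-\hat u$ with $u^0\in\operatorname{int}U$. The idea of part (a) below comes from the Appendix of [1].

**Lemma 7.1.** *a) There is $\bar w_*=(\bar x_*,\bar u_*,0)\in\mathcal K$ with $\bar u_*\in\operatorname{int}\mathcal R$.*

*b) For every $\delta>0$ there are a constant $c$ and a finite-dimensional space $\mathcal F\subset\mathcal W$, whose areas vanish outside a fixed set of measure less than $\delta$, with this property. For every $\bar w\in\mathcal W$ there is $\bar w'\in\mathcal F$ such that*
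$$\bar u'\in\mathcal R,\qquad\Gamma(\bar w+\bar w')\in-P,\qquad\|\bar w'\|\le c\operatorname{dist}(\Gamma\bar w,-P).$$

*c) Every $\bar w\in\mathcal K$ is a limit, in the norm $\|\cdot\|$, of elements of $\mathcal K$ with the same $\sigma$ and with $\bar u\in\operatorname{int}\mathcal R$.*

**Proof.** Put $Y=\Gamma\mathcal W$ and $Y_0=\Gamma(R^n\times L^k_\infty\times\{0\})$.

a) The convex cone $\Gamma(R^n\times\operatorname{int}\mathcal R\times\{0\})$ is open in $Y_0$. Suppose it misses $-P$. Then some nonzero functional on $Y_0$ is nonnegative on this cone and on $Y_0\cap P$. By the Farkas lemma, it is the restriction of some $\lambda$ with $\alpha\ge0$. By (11), a positive multiple of $\lambda$ belongs to $\Lambda$. Assumption 1 and (11) then give $\lambda\perp Y_0$, a contradiction.

b) A step function is a sum of step functions with short supports. Hence $\Gamma$ has a linear right inverse $J:Y\to\mathcal W$ whose areas vanish outside a set of measure less than $\delta$. Hoffman's lemma [14] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining linear system. It gives $e\in Y$ with $\Gamma\bar w+e\in-P$ and $|e|\le c\operatorname{dist}(\Gamma\bar w,-P)$. Take $\bar w'=Je+c_1|e|\bar w_*$ with a large fixed $c_1$.

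c) Replace $\bar u$ by $(\operatorname{pr}_U(\hat u+\varepsilon\bar u)-\hat u)/\varepsilon\in\mathcal R$. As $\varepsilon\to0$, this tends to $\bar u$ in $L_2$ by dominated convergence. The resulting change $e$ of $\Gamma\bar w$ lies in $Y_0$ and tends to zero. Now add $-J_0e+(c_1|e|+\varepsilon)\bar w_*$, where $J_0$ is a linear right inverse of $\Gamma$ on $Y_0$ with zero areas and $c_1$ is large. ∎

A *program* is a triple $\omega=(\bar x_0,\bar u,\mu)$, where $\mu$ is a field. Replacing $\mu$ by its area gives a variation $\bar w$. We put
$$\Gamma\omega=\Gamma\bar w,\qquad\Phi[\lambda](\omega)=\Omega[\lambda](\bar w)+\mathcal L[\lambda](\mu).$$

Let $Z=Y^\perp\subset R^d$. Note that $\psi B_2(e\otimes e'-e'\otimes e)=-2(Ve,e')$. By (11) and (3), every $\lambda\in Z$ therefore satisfies
$$\psi(0)=l_{x_0},\qquad\psi B\equiv0,\qquad(V(t)e,e')=0\quad\forall\,e,e'\in S(t),\ \ \forall t.\tag{16}$$
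We identify linear functionals on $Z$ with elements of $Z$, so that $\Phi(\omega)\in Z$. Let $\mathcal V\subset Z$ be the span of the functionals
$$\lambda\mapsto(V[\lambda](t)e,\ u-\hat u(t)),\qquad t\in[0,T],\quad e\in S(t),\quad u\in U.\tag{17}$$

**Lemma 7.2.** *Let programs $\omega_\theta$ with $\bar u_\theta\in\mathcal R$, and vectors $b_\theta\in\mathcal V$, depend affinely on a point $\theta$ of a polytope. For every $\tau>0$ there are $\varepsilon\in(0,\tau)$ and trajectories $w_\theta$, continuous in $\theta$, such that for all $\theta$*
$$\|\delta x_\theta\|_C+\|y_\theta\|_C<\tau,\qquad\|v_\theta\|_1<\operatorname{len}\mu_\theta+\tau,$$
$$|\varepsilon^{-1}G(p_\theta)-\Gamma\omega_\theta|<\tau,\qquad|\varepsilon^{-2}\operatorname{pr}_ZG(p_\theta)-\Phi(\omega_\theta)-b_\theta|<\tau .$$

**Proof.** *Step 1: reduction to $b_\theta=0$.* We use concentrated variations, in the spirit of [4, 5]. Choose a basis of $\mathcal V$ of the form (17), given by triples $(t_i,e^i,u^i)$. Let $b^i_\theta$ be the coordinates of $b_\theta$.

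For large $m$ take disjoint intervals $\Delta_i\subset[0,T]$ of length $3m^{-3}$ that tend to $t_i$. Let $\Delta_i'$ be their middle thirds. Let $\chi_i$ be the trapezoidal function equal to 1 on $\Delta'_i$ and to 0 outside $\Delta_i$. Put
$$\eta_1=\frac m2\sum_ib_\theta^i\chi_ie^i,\qquad\eta_2(t)=m^2\sum_i\int_0^t1_{\Delta_i'}(u^i-\hat u)ds,\qquad\eta=\eta_1+\eta_2 .$$
Then $\dot\eta$ is affine in $\theta$, and $\dot\eta\in\mathcal R$ by Assumption 3. We have $\|\eta_1\|_2^2+\|\dot\eta_2\|_1=O(1/m)$ and $\eta_1(0)=\eta_1(T)=0$. Hence $\gamma(0,\dot\eta,0)\to0$.

By skew-symmetry $(V\eta_1,\dot\eta_1)=0$. Integration by parts then gives
$$\int(V\eta,\dot\eta)dt=2\int(V\eta_1,\dot\eta_2)dt+o(1)\ \to\ (\lambda,b_\theta).$$
By (12), adding $\dot\eta$ to $\bar u_\theta$ changes $\Gamma$ by $o(1)$ and $\Phi$ by $b_\theta+o(1)$, uniformly in $\theta$. It therefore suffices to treat $b_\theta=0$.

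*Step 2: construction.* On each interval of a common partition we have cycles $z_i$ with weights $\mu_i(\theta)$. Divide this interval into $m$ equal blocks, and each block into consecutive parts of relative lengths $\mu_i(\theta)$.

Fix a smooth nondecreasing function $h$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\chi_i(t)=h(m^2(t-t'))\,h(m^2(t''-t))$ on the $i$-th part $(t',t'')$ of each block, and $\chi_i=0$ elsewhere. Define
$$\eta(t)=\sum_i\chi_i(t)z_i(t/\varepsilon),\qquad y=\varepsilon(\bar y_\theta+\eta),\qquad\delta x(0)=\varepsilon\bar x_{0,\theta}.$$
Then
$$v=\sum_i\chi_i\dot z_i(t/\varepsilon)+\varepsilon\tilde u,\qquad\tilde u=\bar u_\theta+\sum_i\dot\chi_iz_i(t/\varepsilon).$$
By (3) and compactness, the first sum lies in $\kappa W(t)$ with a fixed $\kappa<1$. Likewise $\hat u+\varepsilon'\tilde u\in U$ for some $\varepsilon'>0$ that depends on $m$ but not on $\theta,\varepsilon$. Hence $\hat u+v\in U$ for $\varepsilon\le(1-\kappa)\varepsilon'$. The control is continuous in $\theta$.

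*Step 3: the limit.* Let $\phi(z,v)$ be a monomial of degree $j\in\{1,2,3\}$, or the function $|v|$, with $j=1$. As $\varepsilon\to0$, the function $\phi(\eta,v)$ tends weakly-* to $\sum\chi_i^j\langle\phi(z_i,\dot z_i)\rangle$. As $m\to\infty$, $\chi_i^j$ tends weakly-* to $\mu_i$. Both limits are uniform in $\theta$. So if $\varepsilon=\varepsilon_m$ tends to zero fast enough, then
$$\phi(\eta,v)\to\langle\phi(z,\dot z)\rangle\quad\text{weakly-*, uniformly in }\theta.\tag{18}$$

Since $\|y\|_C=O(\varepsilon)$, the estimate (4) shows that the solutions exist on $[0,T]$. It also shows that the functions $\xi/\varepsilon$ are bounded and equi-Lipschitz. Take any sequence $\theta_m\to\theta$. By (18) and (10), every uniform limit of $\xi/\varepsilon$ solves (9). Thus $\xi/\varepsilon\to\bar\xi_\theta$, and (5) gives $G/\varepsilon\to\Gamma\omega_\theta$.

For $\lambda\in Z$ divide (6) by $\varepsilon^2$. The terms $g,q,\rho$ converge according to (18) and (10). By (16), $(V\eta,\dot\eta)=0$. Since $\eta$ vanishes at $0$ and $T$ and tends weakly to zero,
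$$\varepsilon^{-2}\int(Vy,v)dt=\int\big((V\bar y,\bar u)+2(V\eta,\bar u)-(\dot V\bar y,\eta)\big)dt\ \to\ \int(V\bar y_\theta,\bar u_\theta)dt .$$
Hence $\varepsilon^{-2}\operatorname{pr}_ZG\to\Phi(\omega_\theta)$. The sequence $\theta_m$ was arbitrary, so the convergence is uniform. The bound on $\|v\|_1$ follows from (18). ∎

**Lemma 7.3.** *Suppose that the Π-neighborhood of radius $4\delta$, or some strong neighborhood (then put $\delta=\infty$), contains no trajectory with $G(p)\in-\operatorname{reint}P$. Let $\bar w\in\mathcal K_\delta$ and $\bar u\in\operatorname{int}\mathcal R$. Then there is $\lambda\in E_0$ such that*
$$\Omega[\lambda](\bar w)+\mathcal L[\lambda](\mu)\ge0\tag{19}$$
*for all fields $\mu$ with area $\sigma$ and $\operatorname{len}\mu<2\delta$.*

**Proof.** Such fields exist by Lemma 4.1(a). Letting $\mu$ range over them, consider the convex set
$$\mathcal C=\{\Phi(\bar x_0,\bar u,\mu)\}+\mathcal V+\operatorname{pr}_Z(\operatorname{reint}P)\subset Z .$$
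We claim that $0$ is not an interior point of $\mathcal C$ in $Z$. Suppose it is; this includes the case $Z=\{0\}$.

Choose points $\Phi(\omega^j)+b^j+\operatorname{pr}_Zs^j$ of $\mathcal C$ that are the vertices of a simplex around $0$ in $Z$. Since $\bar u\in\operatorname{int}\mathcal R$, there are also programs $\tilde\omega^i$, with controls in $\mathcal R$, such that the points $\Gamma\tilde\omega^i-\Gamma\bar w$ are the vertices of a simplex around $0$ in $Y$. For a pair $\theta=(\theta',\theta'')$ of barycentric coordinates and a small $\vartheta>0$ put
$$\omega_\theta=\vartheta\sum\theta_i'\tilde\omega^i+(1-\vartheta)\sum\theta''_j\omega^j,\qquad b_\theta=\sum\theta''_jb^j,\qquad s_\theta=\sum\theta''_js^j .$$
All the $\omega^j$ have the same variation $\bar w$, so $\Phi$ is affine on their convex hull. Therefore the map
$$\theta\mapsto\Big(\vartheta^{-1}(\Gamma\omega_\theta-\Gamma\bar w),\ \ \Phi(\omega_\theta)+b_\theta+\operatorname{pr}_Zs_\theta\Big)\in Y\times Z\tag{20}$$
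differs by $O(\vartheta)$ from a fixed affine homeomorphism onto a neighborhood of zero.

Fix a small $\vartheta$, for which also $\operatorname{len}\mu_\theta<3\delta$, and apply Lemma 7.2. Put
$$D_\theta=G(p_\theta)-\varepsilon\Gamma\bar w+\varepsilon^2s_\theta .$$
The continuous map $\theta\mapsto\big((\vartheta\varepsilon)^{-1}\operatorname{pr}_YD_\theta,\ \varepsilon^{-2}\operatorname{pr}_ZD_\theta\big)$ can be made as close to (20) as we wish. By Brouwer's theorem it has a zero. At this zero, $G(p_\theta)=\varepsilon\Gamma\bar w-\varepsilon^2s_\theta\in-\operatorname{reint}P$, and $w_\theta$ lies in the given neighborhood. This contradiction proves the claim.

Consequently some $\lambda\in Z$ with $\sum|\lambda_j|=1$ is nonnegative on $\mathcal C$. Since $\mathcal V$ is a subspace and $P$ is a cone, we obtain $\lambda\perp\mathcal V$, $\alpha\ge0$, and (19). By (16), $\lambda\in\Lambda$. Since $U$ is solid, $\lambda\perp\mathcal V$ means that $V(t)S(t)=\{0\}$.

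It remains to check the inequality in (7) with $a=0$. Suppose that a cycle at $t_*$ has negative cost. Then it is a cycle of negative cost on a short interval containing $t_*$. On this interval mix its $r$-dilation with the reflection of that dilation, with equal weights, and take the zero cycle elsewhere. The resulting field $\mu_r$ has zero area, its length is small and independent of $r$, and $\mathcal L(\mu_r)\to-\infty$ as $r\to\infty$. Let $\mu'$ be a field from Lemma 4.1(a) with area $2\sigma$. Then $\frac12\mu'+\frac12\mu_r$ violates (19) for large $r$. Hence $\lambda\in E_0$. ∎

**Proof of assertion (i) of Theorems 5.1 and 5.2.** At a minimum point the hypothesis of Lemma 7.3 holds. Applying the lemma to $\bar w_*$ shows that $E_0\ne\emptyset$. For $\bar u\in\operatorname{int}\mathcal R$, inequality (13) follows from (19) and Lemma 4.1(b). Lemma 7.1(c) and (12) extend it to all of $\mathcal K_\delta$. ∎

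## 8 Proof of the sufficient conditions and of their converse

The main step reverses Lemma 7.2: every nearby trajectory, after normalization, is almost a program. We modify $y$ only along the face directions. This preserves both the constraint $\bar u\in N(t)$ and the term $(Vy,v)$, which in general cannot be estimated by $\gamma$.

**Lemma 8.1.** *Let $w_m$ be trajectories with $\|\delta x_m\|_C+\|y_m\|_C\to0$ and $\varepsilon_m=\sqrt{\gamma(w_m)}>0$. Let $\tau>0$. For every large $m$ there is a program $\omega$, with variation $\bar w$ and $\bar u(t)\in N(t)$, such that*
$$|\Gamma\omega-\varepsilon_m^{-1}G(p_m)|\le\tau,\qquad|\Phi[\lambda](\omega)-\varepsilon_m^{-2}(\lambda,G(p_m))|\le\tau\quad\forall\lambda\in E_0,$$
$$\Big|\gamma(\bar w)+\int\langle|z|^2\rangle dt-1\Big|\le\tau .$$
*If $\|v_m\|_1\to0$, then also $\operatorname{mes}\{\sigma\neq0\}\le\tau$.*

**Proof.** It is enough to obtain the errors $c\tau+o(1)$ for small $\tau$, with $c$ independent of $\tau$ and $m$. We drop the index $m$ and put $\zeta=\xi/\varepsilon$, $\tilde y=y/\varepsilon$. By (4), the functions $\zeta$ are bounded and equicontinuous.

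For each $t_*$ apply Lemma A2 of the Appendix to the set $U-\hat u(t_*)$. It gives numbers $\varrho$ and $\kappa$. Take a neighborhood of $t_*$ in which $|\hat u(t)-\hat u(t_*)|\le\varrho$ and $\sqrt\kappa\,W(t_*)\subset W(t)$. Choose a finite subcover of $[0,T]$.

Divide $[0,T]$ into equal intervals shorter than half the Lebesgue number of this cover. Since $\|\tilde y\|_2\le1$, each interval contains a point where $|\tilde y|$ is bounded independently of $m$. Also $\tilde y(0)=0$ and $|\tilde y(T)|\le1$. The chosen points cut $[0,T]$ into a bounded number of closed intervals $\Delta$, each lying in the neighborhood of some $t_*$.

On each $\Delta$ apply Lemma A2 to $X(s)=\tilde y(\varepsilon s)$, whose velocity is $v$. Returning to the time $t$, we obtain pieces $I$ of length $O(\varepsilon+\|y\|_C)=o(1)$, and cycles $z_I$ that form a field. The boundary terms of the lemma are multiplied by $\varepsilon$ and tend to zero. The pieces with $z_I\ne0$ have total length $O(\|v\|_1)$, which proves the last assertion.

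On $\Delta$ the function $\bar X(t/\varepsilon)-\tilde y(t)$ takes values in $S(t_*)$. Approximate it in $L_2$, as closely as needed, by a Lipschitz function $\eta$ with values in $S(t_*)$ that vanishes at the ends of $\Delta$. Put $\bar y=\tilde y+\eta$, $\bar u=\dot{\bar y}$ and $\bar x_0=\zeta(0)$. Then $\bar u(t)\in N(t)$ and $\bar y(T)=\tilde y(T)$. By (7) and skew-symmetry,
$$(V\bar y,\bar u)=\varepsilon^{-2}(Vy,v)\qquad\forall\,\lambda\in E_0.\tag{21}$$
For every monomial $\phi(y,v)$ of degree at most 2 in $y$ and at most 1 in $v$, Lemma A2 gives
$$\sum_I\Big|\int_I\big(\phi(\tilde y,v)-\langle\phi(\bar y(t)+z_I,\dot z_I)\rangle\big)dt\Big|\le c\tau+o(1).\tag{22}$$

Taking $\phi=y_i^2$ and summing over $i$, we get the estimate for $\gamma(\bar w)+\int\langle|z|^2\rangle dt$. In particular, both terms under the integral in (22) are bounded in $L_1$. Since the pieces shrink, (22) remains valid when $\phi$ is multiplied by coefficients from a bounded equicontinuous family of functions of $t$.

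Apply this to the right side of (4) and use (10). An incomplete piece contributes $O(|I|^{1/2})$. Thus, uniformly in $t$,
$$\Big|\zeta(t)-\bar x_0-\int_0^t(A\zeta+B_1\bar y+B_2\sigma)ds\Big|\le c\tau+o(1).$$
By Gronwall's inequality $\|\zeta-\bar\xi\|_C\le c\tau+o(1)$, and (5) gives the estimate for $\Gamma$. Finally, apply (22) to $q(\zeta,\cdot)+\rho(\zeta,\cdot,\cdot)$, use (10), and replace $\zeta$ by $\bar\xi$. Together with (6) and (21), this gives the estimate for $\Phi$. ∎

**Proof of assertion (ii) of Theorems 5.1 and 5.2.** In the strong case put $\delta=\infty$. Suppose that (15) fails for every $a'$ in every neighborhood. Then there are trajectories $w_m$, converging to $\hat w$ in the corresponding sense, with $\gamma(w_m)>0$ and $\operatorname{viol}(w_m)=o(\gamma(w_m))$.

Fix the space $\mathcal F$ of Lemma 7.1(b) for $\delta/2$. Take a small $\vartheta>0$ and apply Lemma 8.1 with $\tau=\vartheta^2$. For large $m$ we get a program with $\operatorname{mes}\{\sigma\ne0\}<\delta/2$ and
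$$\operatorname{dist}(\Gamma\bar w,-P)\le2\vartheta^2,\qquad\Phi[\lambda](\omega)\le2\vartheta^2\quad\forall\lambda\in E_a,\qquad|\gamma(\bar w)+e-1|\le\vartheta^2,$$
where $e=\int\langle|z|^2\rangle dt$. Put $s=\|\sigma\|_2$. Since $|\dot z|\le1$, we have $s^2\le e\le2$. The constants below do not depend on $\vartheta$ or $m$.

By Lemma 7.1(b) there is $\bar w'\in\mathcal F$ such that
$$\bar w^1=(\bar x_0,\bar u,(1-\vartheta)\sigma)+\bar w'\in\mathcal K_\delta,\qquad\|\bar w'\|+\|\bar w^1-\bar w\|\le c\vartheta(s+\vartheta).$$
By Lemma 4.1, applied to a basis of $\mathcal F$, we have $\int\pi(t,\sigma')dt\le c\|\bar w'\|^2$ uniformly in $\lambda\in E_a$. Also $\mathcal L(\mu)\ge ae$ by (7). Convexity and homogeneity of $\pi$ give
$$\int\pi(t,\sigma^1)dt\le(1-\vartheta)\mathcal L(\mu)+\frac1\vartheta\int\pi(t,\sigma')dt\le\mathcal L(\mu)-\vartheta ae+c\vartheta(s+\vartheta).$$
Using (12), we obtain
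$$\Omega^*[E_a](\bar w^1)\le-\vartheta ae+c\vartheta(s+\vartheta),\qquad\gamma^*(\bar w^1)\ge\gamma(\bar w)+s^2-c\vartheta(s+\vartheta).$$
Now (14) yields
$$a\gamma(\bar w)+as^2+\vartheta ae\le c\vartheta(s+\vartheta)\le as^2+c_1\vartheta^2 .$$
Hence $\vartheta a(1-\vartheta^2)\le c_1\vartheta^2$, which is false for small $\vartheta$. ∎

**Proof of assertion (iii) of Theorems 5.1 and 5.2.** Let $\tilde G$ be the vector with components $\varphi_i-a'\gamma$ and $\pm K_j-a'\gamma$. By (15), no trajectory in the neighborhood makes all these components negative.

The proofs of Lemmas 7.2 and 7.3 use $G$ only through its continuity and the expansions (5), (6). They therefore apply to $\tilde G$, with the full orthant in place of $P$. The critical cone is unchanged.

Let the multipliers $\alpha_i,\beta_j^\pm\ge0$ have sum 1. The corresponding Lagrange function is $(\lambda,G)-a'\gamma$, where $\lambda=(\alpha,\beta^+-\beta^-)$ and $\sum|\lambda_j|\le1$. Its expansion is (6), with $g$ replaced by $g-a'(|\xi_0|^2+|y_T|^2)$ and $q$ by $q-a'|y|^2$.

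Take $\delta$ as in Lemma 7.3, and let $\bar w\in\mathcal K_\delta$ have $\bar u\in\operatorname{int}\mathcal R$. The lemma gives $\lambda\in[0,1]\cdot\Lambda$ that satisfies (7) with $a=a'$ and
$$\Omega[\lambda](\bar w)+\mathcal L[\lambda](\mu)\ge a'\Big(\gamma(\bar w)+\int\langle|z|^2\rangle dt\Big)\ge a'\gamma^*(\bar w)$$
for all the fields $\mu$ considered there.

Here $\lambda\ne0$. For $\bar w\ne0$ this follows from the last inequality. For $\bar w=0$ we have $0\in\operatorname{int}\mathcal R$, so $S(t)=R^k$, and it follows from (7).

Normalizing $\lambda$ preserves all these inequalities. Hence $E_{a'}\ne\emptyset$, and Lemma 4.1(b) gives (14) with $a=a'$ at $\bar w$. Lemma 7.1(c) and (12) extend it to $\mathcal K_\delta$. ∎

## APPENDIX

Here we show how to cut a path into cycles. Let $W\ni0$ be a convex compact set in $R^k$ of diameter at most 1. Let $W_0$ be its face with $0\in\operatorname{reint}W_0$, and let $S=\operatorname{Lin}W_0$.

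A *$\varrho$-path* is a Lipschitz function $X:[0,s_*]\to R^k$ with $|\dot X|\le1$ and $\operatorname{dist}(\dot X,W)\le\varrho$ a.e. Integrals without limits are now over $[0,s_*]$. Put
$$r=1+|X|,\qquad\mathcal A=\int r^2ds,\qquad\mathcal B=r(0)^3+r(s_*)^3,\qquad d(s)=\operatorname{dist}(\dot X(s),W_0).$$
The first lemma is a weighted form of the effect studied by Visintin [13].

**Lemma A1.** *For every $\tau>0$ there are $\varrho>0$ and $c_\tau$ such that every $\varrho$-path satisfies $\int r^2d\,ds\le\tau\mathcal A+c_\tau\mathcal B$.*

**Proof.** Otherwise there is a sequence of paths with $\varrho\to0$, $\mathcal B=o(\mathcal A)$ and $\int r^2d\,ds\ge\tau\mathcal A$. Call a function $h\ge0$ *negligible* if $\int r^2h(\dot X)ds=o(\mathcal A)$ along this sequence. The distance to $W$ is negligible.

Suppose that the distance to a face $W'\ni0$ is negligible, and $W'\neq W_0$. There is a unit vector $e$ such that $(e,\cdot)\ge0$ on $W'$ and the face $W''=W'\cap e^\perp$ has smaller dimension. Put $f=(e,X)$. Then $\int r^2(\dot f)^-ds=o(\mathcal A)$. Since $|\int f^2\dot f\,ds|\le\mathcal B$, we get $\int f^2(\dot f)^+ds=o(\mathcal A)$. Hence, for each fixed $\vartheta>0$,
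$$\int_{|f|\ge\vartheta r}r^2(\dot f)^+ds=o(\mathcal A).$$
Let $\tilde f=\max(-\vartheta r,\min(f,\vartheta r))$. Integration by parts gives $\int r^2\dot{\tilde f}ds\le\vartheta\mathcal B+2\vartheta\mathcal A$. Almost everywhere, $\dot{\tilde f}=\dot f$ where $|f|<\vartheta r$, and $|\dot{\tilde f}|\le\vartheta$ elsewhere. Therefore
$$\int_{|f|<\vartheta r}r^2(\dot f)^+ds\le3\vartheta\mathcal A+o(\mathcal A).$$
As $\vartheta$ is arbitrary, $|(e,\cdot)|$ is negligible.

By compactness, for every $\vartheta>0$ and all $|v|\le1$,
$$\operatorname{dist}(v,W'')\le\vartheta+c_\vartheta\big(\operatorname{dist}(v,W')+|(e,v)|\big).$$
So the distance to $W''$ is negligible. After at most $k$ steps we reach $W_0$, a contradiction. ∎

**Lemma A2.** *For every $\tau>0$ there are $\varrho>0$, $\kappa\in(0,1)$ and $c_\tau$ with the following property. The domain of any $\varrho$-path can be cut into finitely many intervals $I$ of length at most $c_\tau\max r$. For each $I$ there are a continuous function $\bar X$ on $I$ with $\bar X-X\in S$, and a periodic Lipschitz function $z_I:R\to S$ with $\langle z_I\rangle=0$ and $\dot z_I\in\kappa W_0$. For every monomial $\phi(y,v)$ of degree at most 2 in $y$ and at most 1 in $v$,*
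$$\sum_I\Big|\int_I\big(\phi(X,\dot X)-\langle\phi(\bar X(s)+z_I,\dot z_I)\rangle\big)ds\Big|\le\tau\mathcal A+c_\tau\mathcal B.\tag{23}$$
*The intervals with $z_I\ne0$ have total length at most $c_\tau\int|\dot X|ds$.*

**Proof.** Let $\vartheta\in(0,1)$ and $\kappa\in(\frac12,1)$ be parameters. The constants $c$ depend only on $W$.

*Step 1: cutting.* Put $s_0=0$, and let $s_{i+1}$ be the first $s>s_i$ with $r(s)=\vartheta(s-s_i)$. Since $r\ge1$, the process stops after finitely many steps. All the intervals have length at most $\max r/\vartheta$.

The last, incomplete interval has length at most $r(s_*)/\vartheta$. On it take $\bar X=X$ and $z_I=0$. Its contribution to (23) is at most $c_\vartheta\mathcal B$.

Consider a complete interval $I=[s_i,s_{i+1}]$ of length $h$. On it $\vartheta(s-s_i)\le r\le2h$, and $r(s_{i+1})=\vartheta h$. Hence, with $\bar r=\max_Ir$,
$$h^3\le3\vartheta^{-2}\int_Ir^2ds,\qquad r(s_{i+1})^3\le3\vartheta\int_Ir^2ds,\qquad\bar r^3\le r(s_{i+1})^3+3\int_Ir^2ds.$$
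Put $e=r(s_i)+r(s_{i+1})$. Summing over the complete intervals gives $\sum e^3\le c(\vartheta\mathcal A+\mathcal B)$ and $\sum\bar r^3\le6\mathcal A$. With Hölder's inequality,
$$\sum e\bar r^2\le c\vartheta^{1/3}(\mathcal A+\mathcal B/\vartheta),\qquad\sum h^3\le3\vartheta^{-2}\mathcal A.\tag{24}$$

*Step 2: closing.* Define $\tilde X$ on $I$ with $\tilde X(s_i)=X(s_i)$ as follows. If $\int_I|\dot X|ds\le(1-\kappa)h$, let $\tilde X$ be constant. Otherwise let $\dot{\tilde X}=\kappa\operatorname{pr}_{W_0}\dot X$. In both cases
$$D:=\int_I|\dot X-\dot{\tilde X}|ds\le(1-\kappa)h+\int_Id\,ds,\qquad D\le2h .$$
Replacing $X$ by $\tilde X$ changes $\int_I\phi\,ds$ by at most $ch^2D$.

The endpoints of $\tilde X$ differ by a vector of $S$ of length at most $e+D$. The set $\frac12W_0$ contains a ball of $S$ around zero. So we can close $\tilde X$ by a segment with velocity in $\kappa W_0$, in a time $h'\le c(e+D)$. Extend the closed curve periodically. Along it $|\phi|\le(\bar r+D)^2$, and therefore
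$$\Big|\int_I\phi(\tilde X,\dot{\tilde X})ds-h\langle\phi(\tilde X,\dot{\tilde X})\rangle\Big|\le2h'(\bar r+D)^2\le c(e\bar r^2+h^2D).$$
Put
$$z_I=\tilde X-\langle\tilde X\rangle,\qquad\bar X(s)=\langle\tilde X\rangle+\operatorname{pr}_{S^\perp}\big(X(s)-X(s_i)\big).$$
Then $\bar X-X\in S$. The curve $\bar X(s)+z_I$ is a translate of $\tilde X$ by a vector of length at most $D$. Thus $I$ contributes at most $c(e\bar r^2+h^2D)$ to (23).

If $z_I\ne0$, then $h\le(1-\kappa)^{-1}\int_I|\dot X|ds$. This proves the last assertion of the lemma.

*Step 3: summation.* Outside the initial part of $I$ of length $(1-\kappa)h$ we have $r\ge\vartheta(1-\kappa)h$. Since $d\le1$,
$$h^2D\le2(1-\kappa)h^3+\vartheta^{-2}(1-\kappa)^{-2}\int_Ir^2d\,ds .$$
By (24), the left side of (23) is at most
$$c\vartheta^{1/3}\mathcal A+c(1-\kappa)\vartheta^{-2}\mathcal A+c\,\vartheta^{-2}(1-\kappa)^{-2}\int r^2d\,ds+c_\vartheta\mathcal B .$$
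Choose first $\vartheta$ and then $\kappa$, so that each of the first two terms is at most $\tau\mathcal A/3$. Then choose $\varrho$ by Lemma A1, so that the third term is at most $\tau\mathcal A/3$ plus a constant times $\mathcal B$. ∎
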